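\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\DCcost}{\mathsf{DC\text{-}cost}}
\newcommand{\loss}{\mathsf{loss}}

\title{Hardness of Unweighted Hierarchical Clustering by Padding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the complexity of minimizing Dasgupta's objective for hierarchical clustering on unweighted similarity graphs. H{\o}gemo, Paul and Telle proved the problem NP-complete, even on $n$-vertex graphs of minimum degree at least $n-6$. We give a short, self-contained proof, which also improves this bound to $n-4$. The technique is to pad the complement graph with isolated edges. A count at a single node of a clustering tree then yields a small set of vertices meeting all odd cycles. Separately, we give a short proof of the second result of the same authors, that the cycle on 6 vertices is min-well-behaved.
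\end{abstract}

\section{Introduction}

A hierarchical clustering divides a data set in two, and keeps dividing the parts until only single points remain. Dasgupta~\cite{Das16} proposed to evaluate such a clustering by charging every pair of similar points the size of the smallest cluster that contains both. We call the total charge the DC-cost. He showed that minimizing it is NP-hard when similarities are weighted, and that minimizing it on a graph amounts to maximizing it on the complement. His reduction, from a restricted form of not-all-equal satisfiability, uses a perfect matching of heavy edges to force the split at the root to be an even one that encodes a truth assignment.

Without weights, the difficulty is to control trees that begin with uneven splits. Wang and Wang~\cite[Appendix B.3]{WW18} sketch an unweighted version of Dasgupta's reduction, in which each literal is represented by a number of vertices that grows with the formula. H{\o}gemo, Paul and Telle~\cite{HPT20} keep Dasgupta's graph and drop the weights, obtaining NP-completeness for $n$-vertex similarity graphs of minimum degree at least $n-6$. To exclude uneven splits they determine the maximum DC-cost of a disjoint union of prisms. This takes a normalization procedure with three kinds of tree modification, twelve types of split, and an amortization along the tree. For the maximization problem, Chatziafratis, Gupta and Lee~\cite{CGL20} derive hardness of approximation on unweighted graphs from the hardness of Unique Games.

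In this paper we prove the theorem of~\cite{HPT20}, with $n-4$ in place of $n-6$, directly from NAE3SAT. We never modify a tree, and we make no attempt to control its root. Instead we add $N$ isolated edges to the graph and look at a minimal cluster that spans at least $N$ edges. Wherever this cluster lies in a good tree, its split gives a satisfying assignment. The proof occupies Sections~\ref{Sct:Prelim} to~\ref{Sct:Count}. Prisms play no part in it, but in Section~\ref{Sct:Prism} we show that the result of~\cite{HPT20} on prisms also follows from a direct count.

Several ingredients are borrowed. Complementation, the triangle for each clause and the two-level tree built from a satisfying assignment are as in~\cite{Das16}. The quantity we count is the objective of Moseley and Wang~\cite{MW17}, and triples of vertices are also counted in~\cite{WW18}. Representing a variable by a path is a standard way to lower degrees, and making a graph of maximum degree 3 bipartite by few vertex deletions is known to be NP-hard~\cite{CNR89}. Padding, with isolated vertices, was used by Garey, Johnson and Stockmeyer~\cite{GJS76} to reduce Max Cut to Optimal Linear Arrangement. Descending a tree until the number of vertices crosses a threshold appears in~\cite{Das16,CGL20}. Our contribution is Lemma~\ref{Lemma:Pad}, where padding with edges, together with a threshold on edges, removes the need for a case analysis.

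\section{Preliminaries}\label{Sct:Prelim}

All graphs are finite, simple and unweighted, and $\overline{G}$ is the complement of $G$. An edge is \emph{inside} a vertex set if both its ends belong to the set. An \emph{HC-tree} of $G=(V,E)$ is a rooted tree $T$ with leaf set $V$ in which every internal node has two children. The set of leaves descending from a node is a \emph{cluster}. A cluster with more than one vertex is \emph{split} into the clusters of the two children. The Dasgupta cost is
\[
\DCcost(G,T)=\sum_{uv\in E}\bigl(\text{size of the smallest cluster containing $u$ and $v$}\bigr).
\]
It is more convenient to count the vertices left out of these clusters.

\begin{definition}[Loss]
An edge $e$ \emph{misses} a vertex $w$ if $e$ is inside some cluster that does not contain $w$. We write $\loss(G,T)$ for the number of pairs $(e,w)\in E\times V$ such that $e$ misses $w$.
\end{definition}

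The following is Dasgupta's complementation argument~\cite[Section 4.1]{Das16} in these terms.

\begin{property}\label{Fact:Compl}
If $G=(V,E)$ has $n$ vertices, then every HC-tree $T$ satisfies
\begin{align*}
\DCcost(G,T)&=n|E|-\loss(G,T),\\
\DCcost(\overline{G},T)&=\tfrac13(n^3-n)-n|E|+\loss(G,T).
\end{align*}
\end{property}

\begin{proof}
An edge misses exactly the vertices outside the smallest cluster containing it, which gives the first identity. Among any three vertices, exactly one pair lies in a cluster that avoids the third. Hence $\DCcost(K_n,T)=n\binom n2-\binom n3=\frac13(n^3-n)$. The costs of $G$ and $\overline{G}$ add up to this number, which gives the second identity.
\end{proof}

So minimizing the DC-cost of $\overline{G}$ is the same as minimizing the loss of $G$.

\section{Padded Graphs}\label{Sct:Padded}

A graph has an HC-tree of loss zero exactly when all its edges can be cut at the root, that is, when it is bipartite. Padding makes this observation quantitative.

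\begin{definition}[Padded graph]
For a graph $H$ and an integer $N\geq1$, the graph $H+NK_2$ is the disjoint union of $H$ and a matching with $N$ edges. The edges and vertices of this matching are the \emph{padding edges} and \emph{padding vertices}.
\end{definition}

\begin{lemma}\label{Lemma:Pad}
For every HC-tree $T$ of $G=H+NK_2$ there is a set $R\subseteq V(H)$ such that $H-R$ is bipartite and $N|R|\leq\loss(G,T)$.
\end{lemma}

We first apply the lemma, and then prove it in Section~\ref{Sct:Count}.

\section{NP-Hardness for Dense Unweighted Graphs}\label{Sct:Hard}

The only outside result we use is that the following problem is NP-complete~\cite{Sch78}.

\begin{definition}[NAE3SAT]
The input is a formula $\varphi$ consisting of $m$ clauses with three literals each. The question is whether $\varphi$ is \emph{NAE-satisfiable}, meaning that some truth assignment gives every clause both a true and a false literal.
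\end{definition}

Given $\varphi$, number its literal occurrences $1,\ldots,3m$ and build a graph $H$ as follows.
\begin{itemize}
\item For each variable $x$, take a path $x_1,\overline{x}_1,x_2,\overline{x}_2,\ldots,x_{3m},\overline{x}_{3m}$. The vertices $x_i$ stand for the literal $x$, and the vertices $\overline{x}_i$ for the literal $\overline{x}$.
\item For each occurrence $i$, take a new vertex $c_i$. Join it to $x_i$ if this is an occurrence of $x$, and to $\overline{x}_i$ if it is an occurrence of $\overline{x}$.
\item For each clause, join its three vertices $c_i$ into a triangle.
\end{itemize}
The graph $H$ has maximum degree 3, and the $m$ triangles are vertex-disjoint.

\begin{theorem}\label{Thm:Main}
It is NP-complete to decide, given an unweighted graph and an integer $K$, whether the graph has an HC-tree of DC-cost at most $K$. This holds even for $n$-vertex graphs of minimum degree at least $n-4$.
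\end{theorem}

\begin{proof}
The problem is in NP, with the tree as certificate. For hardness, let $H$ be built from $\varphi$ as above, and put $s=|V(H)|$, $N=ms+1$ and $G=H+NK_2$. We claim that
\[
\text{$\varphi$ is NAE-satisfiable}\iff\text{$G$ has an HC-tree of loss less than $(m+1)N$.}
\]
This suffices. The graph $\overline{G}$ is computable in polynomial time, and it has $n=s+2N$ vertices and minimum degree at least $n-4$. By Property~\ref{Fact:Compl}, the right-hand side says that $\overline{G}$ has an HC-tree of DC-cost at most $K=\frac13(n^3-n)-n|E(G)|+(m+1)N-1$.

Suppose that an assignment NAE-satisfies $\varphi$. Color each path vertex with the truth value of its literal, give each $c_i$ the color opposite to that of its path neighbor, and give the two ends of each padding edge different colors. There is exactly one monochromatic edge in each triangle and none elsewhere, so the monochromatic edges form a matching of size $m$. Split $V(G)$ at the root into the two color classes, split each class so as to cut all edges inside it, and complete the tree arbitrarily. An edge cut at the root misses nothing. A monochromatic edge misses just the other color class, which has at most $N+s$ vertices. The loss is therefore at most $m(N+s)<(m+1)N$.

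Conversely, suppose that some HC-tree has loss less than $(m+1)N$. Lemma~\ref{Lemma:Pad} gives a set $R$ of at most $m$ vertices such that $H-R$ is bipartite. Since $R$ meets all $m$ disjoint triangles, it consists of one vertex from each and contains no path vertex. Properly color $H-R$ with the colors true and false. The colors alternate along each path, so they define a truth assignment. In each triangle the two remaining vertices have different colors, and hence so do their path neighbors. Thus every clause has a true and a false literal.
\end{proof}

\section{The Counting Argument}\label{Sct:Count}

\begin{proof}[Proof of Lemma~\ref{Lemma:Pad}]
For $S\subseteq V(G)$, let $h(S)$ be the number of edges of $H$ inside $S$, let $p(S)$ be the number of padding edges inside $S$, and let $e(S)=h(S)+p(S)$. Choose an inclusion-minimal cluster $C$ with $e(C)\geq N$; one exists since $e(V(G))\geq N$. It is not a single vertex, so it is split into clusters $A$ and $B$, and $e(A),e(B)<N$.

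Let $R$ consist of $V(H)\setminus C$ together with one end of each edge of $H$ that is inside $A$ or inside $B$. Every edge of $H-R$ goes between $A$ and $B$, so $H-R$ is bipartite. We now exhibit three families of pairs counted by the loss.
\begin{enumerate}
\item Every edge inside $C$ misses every vertex of $V(H)\setminus C$. This gives at least $N\,|V(H)\setminus C|$ pairs.
\item Every edge inside $A$ misses every padding vertex outside $A$. There are at least $N-p(A)$ such vertices, one from each padding edge not inside $A$. Since $e(A)<N$, the number of pairs is at least
\[
e(A)\bigl(N-p(A)\bigr)\;\geq\;N e(A)-N p(A)\;=\;N h(A).
\]
\item In the same way, the edges inside $B$ and the padding vertices outside $B$ give at least $N h(B)$ pairs.
\end{enumerate}
The families are disjoint: the first uses vertices of $H$, while the other two use padding vertices and have no edge in common. Hence
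\[
\loss(G,T)\;\geq\;N\bigl(|V(H)\setminus C|+h(A)+h(B)\bigr)\;\geq\;N|R|.\qedhere
\]
\end{proof}

This completes the proof of Theorem~\ref{Thm:Main}.

\section{The Prism Revisited}\label{Sct:Prism}

Let $H^{(k)}$ be the disjoint union of $k$ copies of $H$. Following~\cite{HPT20}, we call $H$ \emph{max-well-behaved}, and $\overline{H}$ \emph{min-well-behaved}, if for every $k$ the maximum DC-cost of $H^{(k)}$ is $k^2$ times that of $H$. The \emph{prism} $P=\overline{C_6}$ consists of two triangles $a_1a_2a_3$ and $b_1b_2b_3$ and the three edges $a_ib_i$. The next lemma is the one proved in~\cite{HPT20} by normalization. Theorem~\ref{Thm:Main} does not need it, but it is of independent interest. Since a pair counted by the loss involves at most two prisms, we can treat the prisms two at a time.

\begin{lemma}
For every $k\geq1$ the maximum DC-cost of $P^{(k)}$ is $48k^2$. In particular $P$ is max-well-behaved and $C_6$ is min-well-behaved.
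\end{lemma}

\begin{proof}
As $P^{(k)}$ has $6k$ vertices and $9k$ edges, we must show that its minimum loss is $6k^2$. To attain this value, split every copy into $\{a_1,a_2,b_3\}$ and $\{b_1,b_2,a_3\}$ at the root, and cut the remaining $2k$ disjoint edges at the next level. Each of them misses $3k$ vertices.

For the lower bound, note that any three vertices of $P$ span an edge. Moreover, a partition of $P$ into two parts, the smaller of size $i\in\{1,2,3\}$, leaves at least $6/i$ edges uncut. Indeed, for $i\leq2$ it cuts at most $3i$ of the nine edges, and for $i=3$ both parts span an edge.

Fix an HC-tree. For copies $X,Y$ of $P$, possibly equal, let $\lambda(X,Y)$ count the pairs in which an edge of $X$ misses a vertex of $Y$. The loss is the sum of $\lambda$ over all $k^2$ ordered pairs of copies, so it suffices to prove that $\lambda(X,Y)+\lambda(Y,X)\geq12$. Take a cluster $C$ that is minimal subject to containing all of $X$ or all of $Y$; say it contains $X$. Its split into $A$ and $B$ divides $X$, with smaller part of size $i\geq1$.
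\begin{itemize}
\item If $C$ also contains $Y$, then the split divides $Y$, with smaller part of size $j\geq1$. Each uncut edge of $X$ misses at least $j$ vertices of $Y$, and each uncut edge of $Y$ misses at least $i$ vertices of $X$. The sum is at least $6j/i+6i/j\geq12$.
\item If at least two vertices of $Y$ lie outside $C$, then $\lambda(X,Y)\geq18$.
\item If exactly one vertex of $Y$ lies outside $C$, it is missed by the nine edges of $X$, and we need three more pairs. We may assume that $A$ contains at least three vertices of $Y$. If it contains five, then six edges of $Y$ miss a vertex of $X$ in $B$. Otherwise at least one edge of $Y$ does so, and each of the two or more uncut edges of $X$ misses a vertex of $Y$ in $C$.\qedhere
\end{itemize}
\end{proof}

\section{Conclusion}

Isolated unit edges are enough to replace the heavy edges of the weighted hardness proof. Since they raise no degree, maximizing the DC-cost is NP-hard already on graphs of maximum degree 3, and minimizing it is NP-hard on their complements. The method relies on the complement being sparse, and gives no information about minimization on sparse similarity graphs. In particular it does not address the case of trees, a question raised in~\cite{HBB+21}.

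\end{document}
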